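\documentclass[12pt,a4paper]{article}
\usepackage{amsmath,amssymb,latexsym}

\newcommand{\re}{{\mathbb R}}
\newcommand{\cA}{{\mathcal{A}}}
\newcommand{\cE}{{\mathcal{E}}}
\newcommand{\cH}{{\mathcal{H}}}
\newcommand{\cK}{{\mathcal{K}}}
\newcommand{\cP}{{\mathcal{P}}}
\newcommand{\bx}{{\boldsymbol{x}}}
\newcommand{\by}{{\boldsymbol{y}}}
\newcommand{\sect}[1]{\bigskip\begin{center}{\large\textbf{#1}}\end{center}\medskip}
\newcommand{\eop}{{\hfill $\Box$}\medskip}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{ex}{Example}
\newtheorem{defi}{Definition}

\title{The optimal bound for switching intervals\\ and the jumps of the cut tail point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider linear switching systems with finitely many Hurwitz regimes and positive dwell times~$m(A)$. Kamalov and Protasov proved that their stability is decided by the laws that never stay in a regime~$A$ longer than $m(A)+T_{cut}(A)$ at a time, where $T_{cut}$ is the cut tail point. How far can this bound be lowered? We find the least valid bound for every matrix and every dwell time, and the least number $T_{ext}(A)$ that can replace $T_{cut}(A)$ for all dwell times. The two numbers coincide in dimensions $d\le 3$, for real spectra, and for almost all matrices. In general they do not: for $d\ge 4$, the supremum of $T_{cut}/T_{ext}$ lies between $\lfloor d/2\rfloor$ and $d-2$, so it equals~$2$ for $d=4$. As a consequence, the cut tail point has jumps at matrices with simple spectrum precisely when $d\ge 4$.
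\end{abstract}

\sect{1. Introduction}

Let $\cA$ be a finite set of real $d\times d$ matrices, called {\em regimes}. It defines the linear switching system $\dot\bx(t)=A(t)\bx(t)$, $t\ge 0$, in which the {\em switching law} $A(\cdot)$ is a piecewise constant function with values in~$\cA$. The maximal intervals on which the law is constant are its {\em switching intervals}. The system is {\em stable} if $\bx(t)\to 0$ for all laws and all initial points; see~\cite{L} for the general theory. Throughout the paper we keep the two standing hypotheses of~\cite{KP}.
\smallskip

\noindent\textbf{Assumption 1.} Every regime is Hurwitz, i.e., its spectrum lies in the open left half-plane.
\smallskip

\noindent\textbf{Assumption 2.} Every regime $A$ has a dwell time $m(A)>0$, and only the laws whose switching intervals of~$A$ have length at least $m(A)$ are allowed.
\smallskip

A generic trajectory of a single Hurwitz matrix $A$ runs for some time along the boundary of its symmetrized convex hull and then passes to the interior for good. The moment of this passage is the {\em cut tail point} $T_{cut}(A)$. Kamalov and Protasov~\cite{KP,PK} introduced it and proved the following.
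\smallskip

\noindent\textbf{Theorem A}. {\em Suppose that the trajectories tend to zero for all laws in which the switching intervals of each $A\in\cA$ have length at most $m(A)+T_{cut}(A)$. Then the system is stable.}
\smallskip

The computation of $T_{cut}$ by means of exponential polynomials of least deviation was developed in~\cite{KP,PK2}. Convex hulls of trajectories and exponential Chebyshev polynomials had been applied to switching systems earlier, in~\cite{PJ}. To our knowledge, Theorem~A gives the best known bound of this kind, and its optimality has not been settled.

We show that there are exactly two sources of improvement. First, a regime can be skipped, so the length zero is available in spite of the dwell time. This gains a factor of at most two. Second, what matters is the moment $T_{ext}(A)$ when the convex hull stops growing, rather than the moment when the trajectory leaves its boundary. Together these observations give a bound that cannot be lowered for any matrix or any dwell time (Theorem~\ref{th.opt}).

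One might expect that $T_{ext}=T_{cut}$, since an analytic curve that spans the space cannot run inside a flat face. Our main result is that this fails, and by a factor proportional to the dimension. The trajectory can go on along a ruled part of the boundary, swept out by its own chords. For every $d\ge 4$, we construct normal matrices with $T_{cut}/T_{ext}>\lfloor d/2\rfloor-\varepsilon$ (Theorem~\ref{th.lower}). On the other hand, the ratio never exceeds $\max\{1,d-2\}$ (Theorem~\ref{th.upper}). This determines the largest possible ratio exactly for $d\le 4$ and within a factor of two for $d\ge5$. Finally, the matrices with $T_{ext}<T_{cut}$ form a null set, and among matrices with simple spectrum they are precisely the points of discontinuity of~$T_{cut}$ (Theorem~\ref{th.jump}).

\sect{2. When the convex hull stops growing}

Let $A$ be a Hurwitz matrix and let $n\le d$ be the degree of its minimal polynomial~$W$. The curve $e^{tA}$, $t\ge0$, spans the $n$-dimensional space $\re[A]$ of polynomials in~$A$. Fix a vector $\bx_0$ whose minimal annihilating polynomial is~$W$. The map $X\mapsto X\bx_0$ identifies our curve with the trajectory $e^{tA}\bx_0$, which is a generic trajectory in its linear span in the sense of~\cite{KP}.

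Let $\cP_A$ be the space of real solutions of $W(d/dt)\,p=0$. It has dimension~$n$ and is invariant under shifts and differentiation. Its elements are the values of linear functionals on the curve $e^{tA}$, so each of them has the form $p(t)=(\by,e^{tA}\bx_0)$. For a nonempty closed set $S\subset\re_+$, put
$$
G(S)\ =\ {\rm co}\,\{\pm e^{tA}\ |\ t\in S\},\qquad \|p\|_S\ =\ \sup_{t\in S}|p(t)| .
$$
We abbreviate $G=G(\re_+)$ and $\|p\|=\|p\|_{\re_+}$. The set $G(S)$ is compact, and $p\mapsto\|p\|_S$ is its support function. Hence $G(S)=G(S')$ if and only if $\|p\|_S=\|p\|_{S'}$ for all $p\in\cP_A$.

By \cite[Section 2]{KP}, the point $e^{TA}$, $T\ge0$, lies on the boundary of $G$ in $\re[A]$ exactly when $T\le T_{cut}$. In the dual form,
\begin{equation}\label{eq.cut}
T\le T_{cut}(A)\quad\Longleftrightarrow\quad p(T)=\|p\|=1\ \mbox{ for some } p\in\cP_A .
\end{equation}
In particular, $G([0,T_{cut}])=G$. For scalar matrices ($n=1$), we have $T_{cut}=0$.

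\begin{defi}\label{d.main}
The number $T_{ext}(A)$ is the least $T\ge 0$ such that $G([0,T])=G$. For $m>0$, the number $M_*(A,m)$ is the least $M\ge m$ such that
$$
G\bigl(\{0\}\cup[m,M]\bigr)\ =\ G\bigl(\{0\}\cup[m,+\infty)\bigr).
$$
\end{defi}

Both conditions are closed, as one sees from the support functions. The next proof shows that they can be satisfied, so the minima exist.

\begin{prop}\label{p.basic}
We have $T_{ext}\le T_{cut}$ and
\begin{equation}\label{eq.basic}
\max\{m,\,T_{ext}(A)\}\ \le\ M_*(A,m)\ \le\ m+T_{ext}(A).
\end{equation}
If $A$ is not scalar, then $T_{ext}>0$.
\end{prop}
{\tt Proof.} The first inequality follows from $G([0,T_{cut}])=G$. Multiplying the equality $G([0,T_{ext}])=G$ by $e^{mA}$, we get $G([m,m+T_{ext}])=G([m,+\infty))$, which gives the upper bound in~(\ref{eq.basic}). For $t\ge M_*$, the point $e^{tA}$ belongs to $G(\{0\}\cup[m,M_*])\subset G([0,M_*])$, which gives the lower bound. If $n\ge2$, then some nonzero $p\in\cP_A$ vanishes at the origin, so $T_{ext}>0$.
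\eop

\sect{3. The optimal bound for switching intervals}

Let us call a switching law {\em short} if, for each $A\in\cA$, the switching intervals of~$A$ have length at most $M_*(A,m(A))$.

\begin{theorem}\label{th.opt}
{\rm a)} Let a finite system $\cA$ satisfy Assumptions~1 and~2. If all trajectories of short laws tend to zero, then the system is stable.

{\rm b)} Let $A$ be Hurwitz, let $m,m'>0$, and let $m\le M<M_*(A,m)$. There is a Hurwitz matrix $B$ of the same size such that the system $\{A,B\}$ with the dwell times $m(A)=m$, $m(B)=m'$ has an unbounded trajectory, although its trajectories tend to zero whenever the switching intervals of $A$ have length at most~$M$.
\end{theorem}
{\tt Proof.} a) The case of one regime is trivial, so let $\cA$ have at least two. By a {\em product} we mean $e^{t_kA_k}\cdots e^{t_1A_1}$ with $k\ge0$, $A_j\in\cA$, and $t_j\ge m(A_j)$. A product is {\em short} if $A_{j+1}\ne A_j$ and $t_j\le M_*(A_j,m(A_j))$ for all~$j$.
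\smallskip

{\em Short products are bounded.} The sequences $(A_j,t_j)_{j\ge1}$ that describe short laws form a compact shift-invariant set. Each of them has an initial product of norm less than one. By compactness, this product can be taken with at most $k_0$ factors, where $k_0$ is independent of the sequence. Thus every short product splits into blocks of norm less than one and a remainder of at most $k_0$ factors. Its norm is therefore bounded by a constant $C\ge 1$.
\smallskip

{\em All products are bounded by $C$.} We use induction on~$k$. If two neighbouring regimes coincide, we merge the two factors. Otherwise, we expand each factor by Definition~\ref{d.main}. The product becomes a convex combination of terms $\pm\Pi$, where $\Pi$ either is short or contains a factor of length zero. In the latter case $\Pi$ is a product of fewer than $k$ factors.
\smallskip

{\em Long products tend to zero.} Here we use Barabanov's construction~\cite{B}. Consider the compact set $\cK=\{e^{tA}\ |\ A\in\cA,\ m(A)\le t\le 2m(A)\}$, which generates all products, and put
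$$
v_k(\bx)\ =\ \max_{X_1,\ldots,X_k\in\cK}|X_k\cdots X_1\bx|,\qquad v\ =\ \limsup_{k\to\infty}v_k .
$$
The seminorms $v_k$ are $C$-Lipschitz, and $v_{k+1}(\bx)=\max_{X\in\cK}v_k(X\bx)$. Hence $v$ is a seminorm and, by compactness,
\begin{equation}\label{eq.bar}
v(\bx)\ =\ \max_{X\in\cK}\,v(X\bx).
\end{equation}
In particular, no product increases~$v$. If $v\equiv0$, then the system is stable, because every law can be cut into pieces corresponding to elements of~$\cK$.

Assume that $v\not\equiv0$. Call a pair $(\bx,A)$ {\em good} if $v(\bx)=v(e^{tA}\bx)=1$ for some $t\ge m(A)$. Good pairs exist by~(\ref{eq.bar}). Take one, and take the largest corresponding~$t$, which exists since $A$ is Hurwitz. By~(\ref{eq.bar}), we have $v(e^{sB}e^{tA}\bx)=1$ for some $B\in\cA$ and $s\ge m(B)$. The maximality of $t$ implies $B\ne A$. Write $e^{tA}=\sum_i\mu_ie^{t_iA}$ with $\mu_i\ne0$, $\sum_i|\mu_i|\le1$, and $t_i\in\{0\}\cup[m(A),M_*(A,m(A))]$. Then
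$$
1\ \le\ \sum_i|\mu_i|\,v(e^{sB}e^{t_iA}\bx)\ \le\ \sum_i|\mu_i|\,v(e^{t_iA}\bx)\ \le\ 1,
$$
so all the pairs $(e^{t_iA}\bx,B)$ are good. Some $t_i$ is nonzero, since otherwise $e^{tA}=\mu I$ with $|\mu|<1$, contrary to $v(e^{tA}\bx)=1$. We stay in the regime $A$ for this time~$t_i$, switch to~$B$, and repeat the argument. This produces a short law with $v=1$ at all switching points of a trajectory, which is a contradiction.
\smallskip

b) Since $M<M_*$, there are $p\in\cP_A$ and $t_*>M$ such that
$$
\|p\|_{\{0\}\cup[m,M]}\ <\ 1\ <\ |p(t_*)| .
$$
After a small perturbation and a change of sign, we have $0<p(0)<1$. Define $a>0$ by $e^{-am'}=p(0)$ and write $p(t)=(\by,e^{tA}\bx_0)$. The matrix $P=\bx_0\by^T/p(0)$ is a projection. For large $K$, let $B=-aP-K(I-P)$. This matrix is Hurwitz, and uniformly in $s\ge m'$,
$$
e^{sB}\ =\ e^{-a(s-m')}\,\bx_0\by^T\ +\ O(e^{-Km'}).
$$
As $K\to\infty$, the spectral radius of $e^{m'B}e^{t_*A}$ tends to $|p(t_*)|>1$. Hence a periodic law has an unbounded trajectory.

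Now take the norm $|\bx|_*=\max_{t\in[m,M]}|(\by,e^{tA}\bx)|+\eta|\bx|$, with $\eta>0$ so small that $|\bx_0|_*<1$. For $t\in[m,M]$, the operator $\bx_0\by^Te^{tA}$ has norm at most $|\bx_0|_*$. So, for large $K$, the norms of $e^{sB}e^{tA}$ with $s\ge m'$, $t\in[m,M]$ are bounded by one number less than~$1$. Since $A$ and $B$ are Hurwitz, all trajectories with the stated restriction tend to zero.
\eop

\begin{cor}\label{c.opt}
Let $T(\cdot)$ be a nonnegative function on Hurwitz $d\times d$ matrices. Theorem~A holds with $T$ in place of $T_{cut}$, for all finite systems and all dwell times, if and only if $T(A)\ge T_{ext}(A)$ for all~$A$.
\end{cor}
{\tt Proof.} Sufficiency follows from part a) and~(\ref{eq.basic}). If $T(A)<T_{ext}(A)$, then $m+T(A)<T_{ext}(A)\le M_*(A,m)$ for small $m$, and part b) applies.
\eop

Thus the ratio $T_{cut}/T_{ext}$ measures how much the constant in Theorem~A can be improved.

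\sect{4. The upper bound for the gap}

If $T_{ext}<T_{cut}$, then one late point of maximum of a function $p\in\cP_A$ forces many earlier ones.

\begin{lemma}\label{l.prop}
Let $L>T_{ext}(A)$. There are finitely many distinct numbers $s_i\in(0,L]$ and numbers $\mu_i\ne0$ with $\sum_i|\mu_i|\le1$ such that
\begin{equation}\label{eq.rel}
q(t)\ =\ \sum_i\mu_i\,q(t-s_i)\qquad\mbox{for all } q\in\cP_A,\ t\in\re .
\end{equation}
Put $\sigma_i={\rm sign}\,\mu_i$. If $p\in\cP_A$ and $|p(t)|=\|p\|=1$ at some $t>L$, then $\sum_i|\mu_i|=1$ and, for all~$i$,
\begin{equation}\label{eq.prop}
p(t-s_i)=\sigma_i\,p(t),\qquad p'(t-s_i)=p'(t)=0 .
\end{equation}
\end{lemma}
{\tt Proof.} Since $e^{LA}\in G([0,T_{ext}])$, we have $e^{LA}=\sum_i\mu_ie^{(L-s_i)A}$ with $s_i,\mu_i$ as required. Multiplication by $e^{(t-L)A}$ gives~(\ref{eq.rel}). If $|p(t)|=\|p\|=1$ and $t>L$, then the triangle inequality applied to~(\ref{eq.rel}) becomes an equality. This gives $\sum_i|\mu_i|=1$ and the values $p(t-s_i)$. The derivatives vanish because $t$ and $t-s_i$ are interior points of maximum of~$|p|$ on~$\re_+$.
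\eop

\begin{theorem}\label{th.upper}
For every Hurwitz $d\times d$ matrix,
$$
T_{cut}\ \le\ \max\{1,\,d-2\}\cdot T_{ext}.
$$
In particular, $T_{cut}=T_{ext}$ for $d\le3$. This equality also holds in every dimension if the spectrum is real.
\end{theorem}
{\tt Proof.} We may assume $n\ge2$. Put $T=T_{cut}$ and take $p\in\cP_A$ with $p(T)=\|p\|=1$.

If the spectrum is real, then a nonzero element of $\cP_A$ has at most $n-1$ real zeros, counting multiplicities~\cite{KS}. So the values at any $n$ points are independent, and a relation~(\ref{eq.rel}) must have at least $n$ terms on the right. If $T_{ext}<L<T$, then $p'$ has at least $n+1$ zeros by~(\ref{eq.prop}), which is impossible.

In the general case, let $N=\max\{1,n-2\}$ and assume that $T>NT_{ext}$. Apply Lemma~\ref{l.prop} with $T_{ext}<L<T/N$. The points $T-js_1$, $j=0,\ldots,N-1$, all exceed~$L$. By induction, $p(T-js_1)=\sigma_1^{\,j}$, and (\ref{eq.prop}) holds at each of them. Consider the space
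$$
Z\ =\ \{q\in\cP_A\ |\ q(-js_1)=0,\ \ j=0,\ldots,N-1\}.
$$

{\em Step 1. We have $\dim Z\le2$.} It suffices to prove that the $N$ conditions are independent, i.e., that so are the matrices $I,U,\ldots,U^{N-1}$, where $U=\sigma_1e^{-s_1A}$. Otherwise the minimal polynomial $Q$ of $U$ has degree less than~$N$. The functional $e^{tA}\mapsto p(T+t)$ equals one on all these matrices, so $Q(U)=0$ implies $Q(1)=0$. But all eigenvalues of $U$ exceed one in modulus.
\smallskip

{\em Step 2. Reduction to one function.} Put
$$
g(t)=1-p(T+t),\qquad g_i(t)=1-\sigma_i\,p(T+t-s_i),\qquad h_i=g_i-g .
$$
On $\re_+$, the functions $g$ and $g_i$ take values in $[0,2]$, vanish at zero, and tend to one at infinity. By~(\ref{eq.prop}), the functions $g',h_i,h_i'$ belong to~$Z$. No $h_i$ is identically zero, because $|p|$ is not periodic.

Let $r\ge1$ be the order of the zero of $h_1$ at the origin. Then $h_1'$ has order $r-1$, so $h_1,h_1'$ is a basis of~$Z$. Each $h_i'$ therefore has order at least $r-1$, and each $h_i$ has order at least~$r$. It follows that $h_i=c_ih_1$ with $c_i\ne0$. By~(\ref{eq.rel}), we have $\sum_i|\mu_i|h_i=0$, so the numbers $c_i$ take both signs.

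Write $g'=\alpha h_1+\beta h_1'$ and put $w(t)=\alpha\int_0^th_1$. Then $g=w+\beta h_1$, and $\alpha\ne0$ because $g\to1$ while $h_1\to0$. Consequently,
$$
g=w+\beta_0w',\qquad g_i=w+\beta_iw',\qquad\mbox{where }\ \beta_0=\frac{\beta}{\alpha},\quad \beta_i=\beta_0+\frac{c_i}{\alpha}\,.
$$
The function $w$ is bounded on $\re_+$ and $w(0)=0$. Fix $i$ with $\beta_i<\beta_0$.
\smallskip

{\em Step 3. The contradiction.} If $\beta_i<0$, then
$$
\int_0^\infty e^{t/\beta_i}g_i(t)\,dt\ =\ \beta_i\,e^{t/\beta_i}w(t)\Big|_0^\infty\ =\ 0,
$$
which is impossible for a nonzero $g_i\ge0$. So $0\le\beta_i<\beta_0$. Solving the equation $w+\beta_0w'=g$, we get
$$
w(t)\ =\ \frac1{\beta_0}\int_0^te^{(u-t)/\beta_0}g(u)\,du .
$$
Since $g$ is analytic and nonzero, with values in $[0,2]$, this gives $0<w(t)<2$ for $t>0$. The same strict inequalities then hold for $g_i=(1-\beta_i/\beta_0)\,w+(\beta_i/\beta_0)\,g$. However, $g_i(s_i)=1-\sigma_i$ is either $0$ or~$2$.
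\eop

\sect{5. Matrices with a large gap}

We now show that the linear growth in Theorem~\ref{th.upper} does occur.

\begin{theorem}\label{th.lower}
For every $d\ge4$ and $\varepsilon>0$, there is a real normal Hurwitz $d\times d$ matrix with simple spectrum such that
$$
T_{ext}\ \le\ 1+\varepsilon\qquad\mbox{and}\qquad T_{cut}\ \ge\ \lfloor d/2\rfloor-\varepsilon .
$$
\end{theorem}

The idea is to reverse Lemma~\ref{l.prop}. We prescribe a relation~(\ref{eq.rel}) with two close delays, $1$ and $1+\delta$, and take the eigenvalues of $A$ among its characteristic roots. If $|p|$ has $k$ points of maximum with step $\delta$ and with the proper signs, then one unit of time later it has $k-1$ of them, then $k-2$, and so on. The initial $k$ points cost only $2k$ dimensions. We obtain them by perturbing a trigonometric polynomial.

Let $k\ge2$, $\sigma\in\{1,-1\}$, and $0<\delta<1/(k+1)$. The points $j\delta$, $j=0,\ldots,k-1$, will be called {\em nodes}. Let $\omega_1,\ldots,\omega_k$ be distinct positive odd multiples of~$\pi$ with $\cos\omega_l\delta\ne\sigma$, and let $\cE$ be the real span of the functions $\cos\omega_lt$, $\sin\omega_lt$. Note that $p(t+1)=-p(t)$ for $p\in\cE$.

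\begin{defi}\label{d.suit}
Such a space $\cE$ is {\em $(\sigma,\delta)$-suitable} if the problem
\begin{equation}\label{eq.herm}
p(j\delta)=\sigma^j,\qquad p'(j\delta)=0,\qquad j=0,\ldots,k-1,
\end{equation}
has a unique solution $p_0\in\cE$, the derivative $p_0''$ is nonzero at the nodes, and $|p_0|<1$ outside the nodes and their integer translates.
\end{defi}

\begin{lemma}\label{l.pert}
If a $(\sigma,\delta)$-suitable space of dimension $2k$ exists, then some real normal Hurwitz matrix of size $2k$ with simple spectrum has $T_{ext}\le1+\delta$ and $T_{cut}\ge k-\delta$. If $\sigma=-1$, then there is also such a matrix of size $2k+1$.
\end{lemma}
{\tt Proof.} For small $\nu>0$, consider the difference equation
\begin{equation}\label{eq.diff}
p(t)\ =\ -(1-\nu)\,p(t-1)\ -\ \sigma\nu\,p(t-1-\delta)
\end{equation}
and its characteristic equation
\begin{equation}\label{eq.char}
e^{\lambda}+1-\nu+\sigma\nu\,e^{-\delta\lambda}\ =\ 0 .
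\end{equation}
For $\nu=0$, the numbers $i\omega_l$ are simple roots of~(\ref{eq.char}). By the implicit function theorem, they extend to roots
$$
\lambda_l\ =\ i\omega_l-\nu\,(1-\sigma e^{-i\omega_l\delta})+O(\nu^2).
$$
Their real parts are negative for small $\nu>0$, since $\cos\omega_l\delta\ne\sigma$. Let $A$ be the block diagonal matrix with the blocks
$\left(\begin{smallmatrix}{\rm Re}\,\lambda_l&-{\rm Im}\,\lambda_l\\ {\rm Im}\,\lambda_l&{\rm Re}\,\lambda_l\end{smallmatrix}\right)$.
If $\sigma=-1$, then the left side of~(\ref{eq.char}) is positive at $\lambda=0$ and tends to $-\infty$ as $\lambda\to-\infty$. So there is a negative root, which we may append as a $1\times1$ block.

In both cases, every $p\in\cP_A$ satisfies~(\ref{eq.diff}). Advancing in steps of length one, we see that
\begin{equation}\label{eq.max}
\sup_{t\ge a}|p(t)|\ =\ \max_{a\le t\le a+1+\delta}|p(t)|\qquad\mbox{for every } a\in\re .
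\end{equation}
Hence $T_{ext}\le1+\delta$.

For small $\nu$, problem~(\ref{eq.herm}) has a solution $p_\nu$ in the span of the real and imaginary parts of $e^{\lambda_lt}$, $l=1,\ldots,k$, and $p_\nu\to p_0$ in $C^2$ on every segment as $\nu\to0$. The segment $J=[-1+k\delta,\,(k+1)\delta]$ has length $1+\delta$. It contains all the nodes and none of their other integer translates. On a fixed small neighbourhood of the node $j\delta$, the function $\sigma^jp_\nu$ is positive and concave, so it does not exceed one by~(\ref{eq.herm}). On the rest of $J$, we have $|p_\nu|<1$ by uniform convergence. Now (\ref{eq.max}) shows that $|p_\nu(t)|\le1$ for all $t\ge-1+k\delta$.

On the other hand, (\ref{eq.diff}) and induction on $l$ give
$$
p_\nu(l+j\delta)\ =\ (-1)^l\sigma^j,\qquad 0\le l\le j\le k-1 .
$$
Thus $|p_\nu|=1$ at the point $(k-1)(1+\delta)$. The shifted function $p_\nu(t-1+k\delta)$ therefore attains its norm on $\re_+$ at $t=k-\delta$. By~(\ref{eq.cut}), $T_{cut}\ge k-\delta$.
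\eop

For even dimensions, the lowest frequencies are enough.

\begin{lemma}\label{l.even}
If $0<(2k-1)\pi\delta\le1$, then the space $\cE$ with the frequencies $\pi,3\pi,\ldots,(2k-1)\pi$ is $(1,\delta)$-suitable.
\end{lemma}
{\tt Proof.} Clearly, $(k+1)\delta<1$ and $\cos\omega_l\delta\ne1$. A nonzero element of $\cE$ has the form $e^{-(2k-1)\pi it}Q(e^{2\pi it})$ with $\deg Q\le2k-1$. So it has at most $2k-1$ zeros on $[0,1)$, counting multiplicities, and (\ref{eq.herm}) has a unique solution~$p_0$.

The derivative $p_0'$ vanishes at the $k$ nodes and, by Rolle's theorem, at $k-1$ points between them. These zeros are therefore simple, and there are no others on $[0,1)$. Hence $p_0$ strictly decreases from $1$ to $-1$ on $[(k-1)\delta,1]$, every node is a nondegenerate local maximum, and $p_0<1$ between the nodes. If $p_0\le-1$ somewhere between the nodes, then $p_0$ takes the value $-\|p_0\|$ there. Bernstein's inequality then gives $1+\|p_0\|\le\delta\|p_0'\|\le(2k-1)\pi\delta\|p_0\|$, a contradiction.
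\eop

A real matrix of odd size has a real eigenvalue, while (\ref{eq.char}) has no real roots for $\sigma=1$. So we also need $\sigma=-1$. The alternating signs will come from a rapidly oscillating factor.

\begin{lemma}\label{l.odd}
Let $k\ge2$. If $\delta=1/(2K)$ and the integer $K$ is large enough, then there is a $(-1,\delta)$-suitable space of dimension~$2k$.
\end{lemma}
{\tt Proof.} Let $r$ be the even one of the numbers $k$, $k+1$. Let $\eta_1<\cdots<\eta_k$ be the consecutive odd multiples of $\pi$ ending with $\eta_k=(r-1)\pi$. Put $\Omega=\pi/\delta=2\pi K$ and $\omega_l=\Omega+\eta_l$. For large $K$, these are positive odd multiples of $\pi$, and $\cos\omega_l\delta=-\cos\eta_l\delta\ne-1$.

Since $\cE$ is shift-invariant, we may centre the nodes at zero. So we take the grid $t_j=(j-\frac{k-1}2)\delta$, $j\in{\mathbb Z}$, with the nodes $t_0,\ldots,t_{k-1}$. Let $\cH$ be the complex span of the functions $e^{i\eta_lt}$. Each $p\in\cE$ is uniquely written as
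$$
p(t)\ =\ {\rm Re}\,\bigl(e^{i\Omega(t-t_0)}h(t)\bigr),\qquad h=a+ib\in\cH ,
$$
with real functions $a,b$. Putting $f=b-a'/\Omega$, we have
$$
p(t_j)=(-1)^ja(t_j),\qquad p'(t_j)=(-1)^{j+1}\Omega f(t_j).
$$
The interpolation conditions say that $a-1$ and $f$ vanish at the nodes.
\smallskip

{\em The limit problem.} Write these conditions by means of divided differences. As $\delta\to0$, this real linear system on $\cH$ tends to the system $h(0)=1$, $h'(0)=\cdots=h^{(k-1)}(0)=0$, which is nonsingular by Vandermonde's formula. Hence, for small $\delta$, the solution $h$ is unique, and its coefficients tend to those of the solution $h_0=a_0+ib_0$ of the limit system. The function $\overline{h(-t)}$ satisfies the same conditions as $h$, so $a$ is even. We claim that
$$
a_0(t)=\gamma\int_t^{1/2}\sin^{r-1}\pi s\,ds,\qquad
b_0(t)=\left\{\begin{array}{ll}0,&k\mbox{ even},\\[1mm] \frac{\gamma}{\pi k}\sin^k\pi t,&k\mbox{ odd},\end{array}\right.
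$$
where $\gamma>0$ is defined by $a_0(0)=1$. Indeed, the derivative of this function $h_0$ is $-\gamma\sin^{k-1}\pi t$ for even $k$ and $i\gamma e^{i\pi t}\sin^{k-1}\pi t$ for odd~$k$. It belongs to $\cH$ and has a zero of order $k-1$ at the origin. Since $h_0(t+1)=-h_0(t)$, we also have $h_0\in\cH$.

Next, $|h_0(t)|<1$ for $0<|t|\le\frac12$. Inequalities of this type are known in the theory of difference schemes~\cite{S}, and the verification is short. For even $k$, it is obvious. For odd $k$, the function $|h_0|$ is even, and integration by parts gives
$$
\bigl(|h_0|^2\bigr)'(t)\ =\ -2\gamma^2\,\frac{k-1}{k}\,\sin^k\pi t\int_t^{1/2}\sin^{k-2}\pi s\,ds\ <\ 0,\qquad 0<t<\tfrac12 .
$$

{\em The choice of constants.} Since $a_0^{(r)}(0)<0$, there are $c,C>0$ and $\rho\in(0,\frac14)$ such that, for all small $\delta$,
$$
|h-1|\le0.1,\qquad -a^{(r)}\ge c\,r!\,,\qquad |f^{(k)}|\le C\,k!\qquad\mbox{on }[-2\rho,2\rho].
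$$
Decreasing $\rho$, we may assume $C^2(2\rho)^{k-1}<c$. For $\rho\le|t|\le\frac12$ and small $\delta$, we have $|p|\le|h|<1$. It remains to consider $|t|\le\rho$.
\smallskip

{\em The estimate near zero.} If the distance from $t$ to the grid is at least $\delta/4$, then $|p(t)|\le2^{-1/2}+0.1<1$. Otherwise, let $\tau=t_j$ be the nearest grid point. On its $\delta/4$-neighbourhood, $(-1)^jp>0.6$. Since $p''=-\Omega^2p+O(\Omega)$, we get $(-1)^jp''\le-\Omega^2/2$ there for small~$\delta$. By Taylor's formula,
\begin{equation}\label{eq.taylor}
|p(t)|\ \le\ a(\tau)+\Omega\,|f(\tau)|\,|t-\tau|-\frac{\Omega^2}4(t-\tau)^2\ \le\ a(\tau)+f(\tau)^2 .
\end{equation}
If $\tau$ is a node, then $p''(\tau)\ne0$, and the first inequality gives $|p(t)|<1$ for $t\ne\tau$.

If $\tau$ is not a node, then it lies outside $[t_0,t_{k-1}]$. Put $\Delta=\prod_{l=0}^{k-1}|\tau-t_l|$. By the symmetry of the nodes, $0<\Delta\le|\tau|^k$. The function $1-a$ has at least $r$ zeros at the nodes, counting multiplicities: for odd $k$, the middle node $0$ counts twice because $a$ is even. As $r$ is even, the remainder formula of polynomial interpolation yields
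$$
1-a(\tau)\ \ge\ c\,|\tau|^{r-k}\Delta\ \ge\ c\,|\tau|\,\Delta,\qquad |f(\tau)|\ \le\ C\Delta .
$$
Now (\ref{eq.taylor}) gives $|p(t)|\le1-|\tau|\,\Delta\,(c-C^2|\tau|^{k-1})<1$.
\eop

\noindent{\tt Proof of Theorem~\ref{th.lower}.} Put $k=\lfloor d/2\rfloor$ and apply Lemma~\ref{l.pert} with a small $\delta\le\varepsilon$. The suitable space is provided by Lemma~\ref{l.even} for even $d$ and by Lemma~\ref{l.odd} for odd~$d$.
\eop

\begin{cor}\label{c.main}
For every $d\ge3$,
$$
\Bigl\lfloor\frac d2\Bigr\rfloor\ \le\ \sup_A\frac{T_{cut}(A)}{T_{ext}(A)}\ \le\ d-2,\qquad
\Bigl\lfloor\frac d2\Bigr\rfloor\ \le\ \sup_{A,\ m>0}\frac{m+T_{cut}(A)}{M_*(A,m)}\ \le\ d-1,
$$
where $A$ runs over nonscalar Hurwitz $d\times d$ matrices. If $T_{cut}(A)=T_{ext}(A)$, then $m+T_{cut}(A)\le2M_*(A,m)$.
\end{cor}
{\tt Proof.} Combine Theorems~\ref{th.upper} and~\ref{th.lower} with~(\ref{eq.basic}). For the second lower bound, let $m\to0$. For $d=3$, the lower bounds are trivial.
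\eop

The first supremum equals $1$ for $d=3$ and $2$ for $d=4$. We do not know its value for $d\ge5$, nor whether it is asymptotic to $d/2$.

\sect{6. The jumps of the cut tail point}

The matrices of Theorem~\ref{th.lower} are exceptional, but they affect the behaviour of $T_{cut}$ nearby.

\begin{theorem}\label{th.jump}
{\rm a)} For every Hurwitz $A$ and every $s>0$, we have $T_{cut}(A-sI)\le T_{ext}(A)$. Moreover, $T_{cut}(A-sI)\to T_{ext}(A)$ as $s\to+0$.

{\rm b)} The equality $T_{cut}=T_{ext}$ holds for almost all Hurwitz $d\times d$ matrices. At a matrix with simple spectrum, it holds if and only if $T_{cut}$ is continuous there.

{\rm c)} Every upper semicontinuous function $T(\cdot)$ that can replace $T_{cut}$ in Theorem~A, in the sense of Corollary~\ref{c.opt}, satisfies $T\ge T_{cut}$.
\end{theorem}
{\tt Proof.} The function $T_{ext}$ is lower semicontinuous. Indeed, $T_{ext}(A)>T\ge0$ means that $|(\by,e^{t_*A}\bx)|>\max_{0\le t\le T}|(\by,e^{tA}\bx)|$ for some $\bx,\by$ and $t_*>T$, and this condition is open in~$A$.

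The function $T_{cut}$ is upper semicontinuous at every $A$ with simple spectrum. Indeed, let $A_j\to A$ and $T_{cut}(A_j)\ge T$. A cyclic vector $\bx_0$ of $A$ is cyclic for $A_j$ when $j$ is large. By~(\ref{eq.cut}), there are unit vectors $\by_j$ such that $|(\by_j,e^{tA_j}\bx_0)|$ is maximal on $\re_+$ at $t=T$. A limit point of $\by_j$ gives a nonzero $p\in\cP_A$ with $|p(T)|=\|p\|$, so $T_{cut}(A)\ge T$.

a) Let $T=T_{cut}(A-sI)$. For some nonzero $p\in\cP_A$, the function $e^{-st}|p(t)|$ is maximal on $\re_+$ at~$T$. Then $|p(t)|<|p(T)|$ on $[0,T)$, so $T_{ext}(A)\ge T$. The limit relation follows from $T_{ext}(A-sI)\le T_{cut}(A-sI)\le T_{ext}(A)$ and the lower semicontinuity.

b) By a), the open intervals with the endpoints $T_{ext}(A+sI)$ and $T_{cut}(A+sI)$ are disjoint for different~$s$. So at most countably many of them are nonempty. Among the matrices with simple spectrum, which have full measure, the set $\{T_{ext}<T_{cut}\}$ is Borel by semicontinuity. It is null by Fubini's theorem.

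Let $A$ have simple spectrum. If $T_{ext}(A)=T_{cut}(A)$, then the two semicontinuity properties and the inequality $T_{ext}\le T_{cut}$ show that $T_{cut}$ is continuous at~$A$. Otherwise it is discontinuous by~a).

c) By Corollary~\ref{c.opt} and a), we have $T(A+sI)\ge T_{ext}(A+sI)\ge T_{cut}(A)$ for small $s>0$. It remains to let $s\to0$.
\eop

\begin{cor}\label{c.jump}
The function $T_{cut}$ is continuous on Hurwitz $d\times d$ matrices with simple spectrum if and only if $d\le3$. For the matrix $A$ of Theorem~\ref{th.lower} and all small $s>0$, both $T_{cut}$ and $T_{ext}$ are at most $1+\varepsilon$ at $A-sI$ and at least $\lfloor d/2\rfloor-\varepsilon$ at $A+sI$.
\end{cor}

Thus an arbitrarily small error in the entries of a normal matrix with simple spectrum can change its cut tail point by a factor of about~$d/2$. At the same time, part~c) shows that $T_{cut}$ cannot be lowered if the constant has to withstand such errors and to serve for all dwell times.

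\sect{7. Examples}

The first two examples show that Theorem~\ref{th.opt} improves on Theorem~A for open sets of matrices as well. The third one is the smallest example with $T_{ext}<T_{cut}$.

\begin{ex}
{\em For a nonscalar Hurwitz $2\times2$ matrix with real spectrum,
$$
M_*(A,m)\ =\ \max\{m,\,T_{cut}\}.
$$
The lower bound follows from~(\ref{eq.basic}) and Theorem~\ref{th.upper}. Conversely, let a nonzero $p\in\cP_A$ attain its norm on $\{0\}\cup[m,+\infty)$ at a point $t_*>m$. Then $t_*$ is the only zero of~$p'$, so $p$ is monotone on $[0,t_*]$. Since $|p(0)|\le|p(t_*)|$, we get $|p(t_*)|=\|p\|$, and hence $t_*\le T_{cut}$.

For $m=T_{cut}$, the range of lengths $[m,2m]$ in Theorem~A thus shrinks to the single length~$m$. So the factor $2$ in Corollary~\ref{c.main} is attained. For the matrix ${\rm diag}\,(-0.2,-0.5)$ from~\cite{KP}, this happens at $m\approx3.8687$.}
\end{ex}

\begin{ex}
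{\em For a nonscalar Hurwitz matrix of any size with real spectrum, $M_*(A,m)=T_{cut}$ for all small~$m$. So the summand $m(A)$ in Theorem~A can then be dropped.

Indeed, $\cP_A$ is a Chebyshev space. Hence it contains a function $P$ with $\|P\|_{[0,T_{cut}]}=1$ and $P(\tau_j)=(-1)^{n-j}$ at some points $0\le\tau_1<\cdots<\tau_n\le T_{cut}$, see~\cite{KS}. Let $\ell_j\in\cP_A$ be the Lagrange basis for these points. For $t>\tau_n$, the sign of $\ell_j(t)$ is $(-1)^{n-j}$, and therefore
$$
e^{tA}=\sum_j\ell_j(t)\,e^{\tau_jA},\qquad \sum_j|\ell_j(t)|=P(t)\le\|P\|=1 .
$$
If $m$ does not exceed the least positive $\tau_j$, this gives $M_*\le\tau_n\le T_{cut}$. The opposite inequality follows from~(\ref{eq.basic}) and Theorem~\ref{th.upper}.}
\end{ex}

\begin{ex}
{\em Take $k=2$, $\sigma=1$, and $\delta=0.1$ in Lemmas~\ref{l.pert} and~\ref{l.even}. Let $\alpha_1+i\beta_1$ and $\alpha_2+i\beta_2$ be the roots of $e^\lambda+1-\nu+\nu e^{-\lambda/10}=0$ close to $\pi i$ and $3\pi i$. For all sufficiently small $\nu>0$, the pair of uncoupled damped oscillators
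$$
A\ =\ \left(\begin{array}{cccc}
\alpha_1&-\beta_1&0&0\\ \beta_1&\alpha_1&0&0\\ 0&0&\alpha_2&-\beta_2\\ 0&0&\beta_2&\alpha_2
\end{array}\right)
$$
has $T_{ext}\le1.1$ and $T_{cut}\ge1.9$. For $t\ge1.1$, the point $\bx(t)$ of a generic trajectory lies on the chord joining $-\bx(t-1)$ and $-\bx(t-1.1)$, so it adds nothing to the convex hull. Nevertheless, it stays on the boundary at least until $t=1.9$. Replacing $A$ by $A-sI$ with any $s>0$ brings the cut tail point down to $1.1$ or less.}
\end{ex}

\end{document}
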